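# The Price of Limited Communication in Distributed Multi-Channel Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A team of $n$ sniffers must select the best $M$ of $K$ unknown channels. The sniffers pool their observations only $R$ times, and at most $c$ of them may monitor one channel at once. We determine the optimal time budget up to factors polylogarithmic in $K$, for every $M$, $R$, $c$ and $n\le K$. For active sniffers, which must never collide, limited communication multiplies the budget by $(M/n^{2^R-1})^{1/(2^{R+1}-1)}$, truncated to $[1,n]$. For passive sniffers the problem is collaborative top-$M$ arm identification, for which the number of rounds was known only up to a constant factor. We obtain the exact speedup exponent for each number of rounds, and it is a staircase in $\log M/\log n$. The algorithm estimates the selection threshold by multilevel subsampling. The lower bound holds for all adaptive policies.**

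## I. Introduction

A wireless network usually has more channels than monitoring devices, or *sniffers*. Xue *et al.* [1] modelled the selection of the best $M$ channels by several sniffers as a fixed-budget exploration bandit problem. They identified two obstacles to cooperation: communication is expensive, and active sniffers collide when they monitor the same channel. They designed algorithms for several combinations of these constraints, but gave no lower bounds.

This leaves open how much the two obstacles really cost. The obstacles also interact. An accurate team must concentrate on the few channels near the selection threshold, and those are where silent sniffers would collide. Even without collisions, the best known bounds [2] do not determine the optimal budget for a given number of rounds.

We answer the question for sniffers that report to a common administrator. The contributions are as follows.

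- We give one formula for the optimal budget, covering active sniffers, passive sniffers and every channel capacity in between (Theorem 1).
- For active sniffers, $R$ rounds match a central controller when $M\le n^{2^R-1}$. With no communication during monitoring, the loss for $M\ge n$ is $\min\{n,(M/n)^{1/3}\}$.
- For passive sniffers, we obtain the exact exponent of the time–round trade-off studied in [2]. If $M=n^\gamma$ and $K$ is polynomial in $n$, then $R$ rounds give a polynomial speedup over one sniffer if and only if $\gamma<2^{R+1}-2$.
- We give a policy that needs no knowledge of the gaps, never exceeds the channel capacity, and has exponentially small error probability.

Section II reviews earlier work, and Section III states the model and the main theorem. Section IV builds a single sniffer procedure. Section V gives the distributed algorithm and the lower bound. Section VI evaluates the formula, and Section VII concludes.

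## II. Related Works

Bubeck *et al.* [3] studied fixed-budget top-$M$ identification by one player, and we use their gaps. In [1], each sniffer selects channels from its own observations, and rests on "virtual channels" to avoid collisions. We also use preset access schedules with resting, but our sniffers pool their observations.

Collaborative exploration without collisions began with Hillel *et al.* [4], who showed that one communication step gives speedup about $\sqrt n$ for $M=1$. Tao *et al.* [5] obtained speedup about $n^{R/(R+1)}$ with $R$ steps for $M=1$. They proved round lower bounds using instances with a pyramid of gaps.

The closest work is that of Karpov *et al.* [2]. They achieve speedup about $n^{1-1/r}$ in $O(\log\frac{\log M}{\log n}+r)$ rounds, and show that speedup $\sqrt n$ needs $\Omega(\log\frac{\log M}{\log n})$ rounds. A constant factor in the rounds can change the budget polynomially, so these bounds leave the exponent open. Our hard instances combine their nested blocks, selected by a hidden count, with the pyramids of [5].

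Lee and Valiant [6] determined the cost of estimating the fraction of high-mean coins in a mixture. Our Lemma 5 is a likelihood-ratio analogue for a population with an exact count. Our algorithm draws on sampled pivots [7] and multilevel Monte Carlo [8]. The removal of prior knowledge in Theorem 3 follows the guess-and-verify method of [2].

Collisions have mostly been studied for regret, where they can carry messages [9] or be avoided without communication [10]. Xu *et al.* [11] study decentralized identification of joint actions, which is a different model.

## III. Problem Formulation

### A. System Model

There are $K$ channels and $n\le K$ sniffers. In each of $T$ slots, a sniffer rests or monitors one channel. Monitoring channel $j$ gives an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_j$. The ordered means satisfy $\mu_{(M)}>\mu_{(M+1)}$, and the $M$ best channels are called *top*. We assume $1\le M\le K/2$, since otherwise we can replace each reward $X$ by $1-X$.

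Time is divided into $R\ge1$ rounds of preset lengths. All observations are pooled at the end of each round. Within a round, a sniffer acts on the pooled past, its own new observations and a shared random seed. After round $R$, the administrator outputs $M$ channels. Thus $R=1$ means that there is no communication during monitoring.

Whatever the rewards, at most $c$ sniffers may monitor the same channel in a slot, where $c\in\{1,\dots,n\}$. *Active* sniffers have $c=1$, and *passive* sniffers have $c=n$.

### B. Notations and Complexity Measurements

Let $\Delta_j=\mu_j-\mu_{(M+1)}$ for top channels and $\Delta_j=\mu_{(M)}-\mu_j$ for the others. Define
$$H=\sum_j\Delta_j^{-2},\qquad \Delta=\min_j\Delta_j,\qquad D(\mu)=\frac Hn+\frac1{c\Delta^2}.$$
The first term of the *hardness* $D(\mu)$ is the work per sniffer. The second is the time spent on the hardest channel. Let $T^*(D)$ be the least budget with which some policy has error probability at most $1/3$ on every instance with $D(\mu)\le D$.

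For $0\le k\le R$, put
$$s_k=\left(Mn\,(c/n)^{2^k}\right)^{\frac1{(R-k+2)2^k-1}},\qquad c_k=\begin{cases}c^{1/(R-k+1)},&k<R,\\ n,&k=R,\end{cases}$$
and define
$$S=\max_{0\le k\le R}\min\{s_k,c_k\}.\tag{1}$$

Throughout, $\Lambda=\lceil\lambda\ln K\rceil$, where $\lambda$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $\lambda$. An event is *negligible* if its probability is at most $K^{O(1)}e^{-\Omega(\Lambda)}$.

### C. Main Result

**Theorem 1.** *For all $K,M,n,c,R$ as above and all $D\ge\Lambda K/n$,*
$$\Lambda^{-6}SD\le T^*(D)\le\Lambda^9SD.$$

We have $1\le S\le n$. Also $S\le(Mn)^{1/(R+1)}$, because $(R-k+2)2^k-1\ge R+1$. Hence $S\le2$ once $R\ge\lfloor2\log_2K\rfloor$. Up to logarithms, $D$ is therefore the budget of a central controller, and $S$ is the price of having only $R$ rounds. In the upper bound we may assume $R\le2\log_2K$, leaving further rounds unused.

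Both halves of the proof use the sequence
$$A_0(s)=Mn/s,\qquad A_k(s)=\sqrt{A_{k-1}(s)}\,/\,s.$$
Since $A_k(s)=(Mn)^{2^{-k}}s^{2^{-k}-2}$,
$$s\le s_k\iff A_k(s)\ge(n/c)\,s^{R-k},\tag{2}$$
and the same holds with both inequalities strict.

## IV. Single Sniffer Monitoring

We first show how to locate the selection threshold from observations of a few random channels.

Suppose $D(\mu)\le D$. Put $h=200nD$, $\theta=(\mu_{(M)}+\mu_{(M+1)})/2$, $\varepsilon_\ell=2^{-\ell}$ and $x_\ell=h4^{-\ell}$. Since $\Delta_j\le2|\mu_j-\theta|$,
$$\#\{j:|\mu_j-\theta|\le7\varepsilon_\ell\}\le x_\ell,\quad\text{and this set is empty if }x_\ell\le n/c.\tag{3}$$
For $1\le W\le K$, let $\ell(W)$ be the integer with $W/4<x_{\ell(W)}\le W$. We use only the *levels* $\ell(K),\dots,\ell(1)$, of which there are at most $\Lambda$.

A *level-$\ell$ estimate* of a channel is the average of a preset number, at least $\Lambda h/x_\ell$, of fresh rewards. It is *accurate* if its error is at most $\varepsilon_\ell$. Our algorithm has $K^{O(1)}$ potential estimates, which we regard as drawn in advance. By Hoeffding's inequality, all are accurate outside a negligible event.

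A *filter* for a channel set $\mathcal U$ is a list of intervals $[a_\ell,b_\ell]$, $\ell_0\le\ell\le\ell_1$. To *test* a channel, take estimates at successive levels, using $\Lambda h/x_\ell$ rewards at level $\ell$. Accept the channel as soon as an estimate exceeds $b_\ell$, and reject it as soon as one is below $a_\ell$. If neither happens, the channel *survives*. Put
$$\mathcal B_{\ell_0-1}=\mathcal U,\qquad \mathcal B_\ell=\{j\in\mathcal U:a_\ell-\varepsilon_\ell\le\mu_j\le b_\ell+\varepsilon_\ell\}.$$
The filter is *good* if $|\mathcal U|\le24x_{\ell_0}$ and, at every level,
$$a_\ell\le\theta-3\varepsilon_\ell,\qquad b_\ell\ge\theta+3\varepsilon_\ell,\qquad|\mathcal B_\ell|\le6x_\ell.\tag{4}$$
With accurate estimates, a good filter makes no wrong decision. Only the at most $24x_\ell$ channels of $\mathcal B_{\ell-1}$ can reach level $\ell$, and all survivors lie in $\mathcal B_{\ell_1}$.

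---

**Algorithm 1** Sampled Filter Construction (SFC)

**Input:** $\mathcal U$; the number $m$ of top channels in $\mathcal U$; levels $\ell_0\le\ell_1$; a table of level-$\ell$ estimates $Y_{j\ell}$; independent random sets $\mathcal P_\ell$, each containing every channel independently with probability $q_\ell$.

Set $a_{\ell_0-1}=-\infty$, $b_{\ell_0-1}=\infty$ and $\hat m=0$. For $\ell=\ell_0,\dots,\ell_1$:

1. Let $\mathcal U_\ell=\{j\in\mathcal U:Y_{jt}\in[a_t,b_t]\text{ for all }\ell_0\le t<\ell\}$, and put
$$\hat F(v)=\hat m+q_\ell^{-1}\,\#\{j\in\mathcal U_\ell\cap\mathcal P_\ell:Y_{j\ell}>v\}.$$
2. Put $\alpha=\inf\{v:\hat F(v)\le m+2x_\ell\}$ and $\beta=\sup\{v:\hat F(v)\ge m-2x_\ell\}$. These may be infinite.
3. Set $a_\ell=\max\{a_{\ell-1},\alpha\}+3\varepsilon_\ell$ and $b_\ell=\min\{b_{\ell-1},\beta\}-3\varepsilon_\ell$. Then set $\hat m:=\hat F(b_\ell)$.

---

At level $\ell$, SFC reads only the rows of channels in $\mathcal P_\ell$. It reads each row up to level $\ell$ or the first failed level, whichever comes first. Other entries need not be measured.

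**Lemma 1.** *Fix an accurate table and a set $\mathcal U$ with $|\mathcal U|\le24x_{\ell_0}$. Put $y=x_{\ell_1}$, and suppose that at every level*
$$q_\ell\ge\min\{1,\ \Lambda^4\min\{M+y,x_\ell\}/y^2\}.$$
*Then SFC returns a good filter outside a negligible event.*

*Proof:* The set $\mathcal U_\ell$ is independent of $\mathcal P_\ell$. As $v$ varies, there are at most $K+1$ distinct sets $\{j\in\mathcal U_\ell:Y_{j\ell}>v\}$. By Bernstein's inequality, outside a negligible event, the size $u$ of each is estimated from $\mathcal P_\ell$ with error at most
$$\sqrt{2\Lambda u/q_\ell}+\Lambda/q_\ell.$$
The error is zero if $q_\ell=1$. Otherwise $1/q_\ell\le y/\Lambda^4$, so the error is at most $x_\ell/2$ whenever $u\le24x_\ell$. If also $u\le M$, then $u/q_\ell\le24y^2/\Lambda^4$, and the error is at most $y/(2\Lambda)$.

Assume (4) below level $\ell$, and imagine testing all of $\mathcal U$ with the table. Let $F(v)$ be the number of channels accepted before level $\ell$, plus $\#\{j\in\mathcal U_\ell:Y_{j\ell}>v\}$. An earlier level $t$ accepts at most $\min\{M,24x_t\}$ channels. So the total error in $\hat m$ is at most $y/2$, and $|\hat F(v)-F(v)|\le x_\ell$ for all $v$.

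All earlier decisions are correct. By (3), $F(\theta+6\varepsilon_\ell)\ge m-x_\ell$ and $F(\theta-6\varepsilon_\ell)\le m+x_\ell$. Hence $\beta\ge\theta+6\varepsilon_\ell$ and $\alpha\le\theta-6\varepsilon_\ell$. Since $3\varepsilon_{\ell-1}=6\varepsilon_\ell$, the first two parts of (4) follow.

Step 3 gives $b_t+\varepsilon_t\le b_{t-1}-\varepsilon_{t-1}$ and $a_t-\varepsilon_t\ge a_{t-1}+\varepsilon_{t-1}$ at every level $t$. Thus each $j\in\mathcal B_\ell$ passes all earlier levels and lies in $\mathcal U_\ell$. It also has $Y_{j\ell}\in(\alpha,\beta)$. Choose $v<v'$ in $(\alpha,\beta)$ so that $(v,v']$ contains all these entries. Since $\hat F$ is nonincreasing,
$$|\mathcal B_\ell|\le F(v)-F(v')\le(m+3x_\ell)-(m-3x_\ell)=6x_\ell.\qquad∎$$

## V. Distributed Monitoring

### A. An Algorithm with Limited Communications

All monitoring takes place in *passes*. In a $g$-pass, fresh shared randomness gives each channel an independent, uniformly random ordered list of $g$ distinct sniffers. The pass has $\lceil g/c\rceil$ phases of preset length. In phase $t$, a channel is open only to the sniffers in positions $(t-1)c+1,\dots,tc$ of its list. The capacity constraint therefore always holds.

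A *job* $(\mathcal B,\tau)$ asks a sniffer for at most $\tau$ rewards from each channel of $\mathcal B$ on whose list it appears. The set $\mathcal B$ may depend on the sniffer.

**Lemma 2.** *If $|\mathcal B|\le u$ and $\mathcal B$ is independent of the lists, then outside a negligible event the job fits in a preset time*
$$O\big(\tau\,(ug/n+\Lambda\lceil g/c\rceil)\big).$$

*Proof:* In each phase, the number of channels of $\mathcal B$ open to the sniffer is binomial with mean at most $u\min\{g,c\}/n$. By Chernoff's bound, it exceeds twice this value plus $\Lambda$ only on a negligible event. Sum over the phases, using $\lceil g/c\rceil\min\{g,c\}\le2g$. ∎

Put $s=\lceil S\rceil$ and $z=n/\min\{s,c\}$. Let $W_1=\max\{\sqrt{Mn/s},z\}$ if $s<n$, and let $W_1=z$ if $s=n$. Define
$$N_r=\max\{W_r/s,\ n/c\},\qquad W_{r+1}=\min\big\{N_r,\ \max\{\sqrt{N_r},z\}\big\}.$$
All these numbers lie in $[n/c,K]$. Put $g_0=\min\{n,20\Lambda^4s\}$, and $g_r=\max\{s,\lceil n/W_r\rceil\}$ for $r\ge1$.

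In round $r$, filters leave about $W_r$ channels, and pooling reduces these to about $N_r$. During the same round, a few random survivors are measured much more precisely. They provide a filter of width $W_{r+1}$ for the next round without any extra communication step.

---

**Algorithm 2** Distributed Filtering and Elimination (DFE)

**Input:** a hardness bound $D\ge K/n$. Initially the undecided set $\mathcal U$ contains all channels.

**Private pilot.** At the start of round 1, run one $g_0$-pass for each level $\ell=\ell(K),\dots,\ell(W_1)$. Each sniffer runs SFC with its own table and $m=M$. Its set $\mathcal P_\ell$ consists of the channels on whose lists it appears in pass $\ell$, so $q_\ell=g_0/n$. It measures each table entry when first needed.

**For** $r=1,\dots,R$:

1. *Main pass.* Run a $g_r$-pass. Every listed sniffer tests each of its channels in $\mathcal U$ with its current filter. It takes $\lceil4\Lambda h/(g_rN_r)\rceil$ further rewards from each survivor.
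2. *Look-ahead pass,* only if $r<R$ and $W_{r+1}<N_r$. For $\ell(N_r)\le\ell\le\ell(W_{r+1})$, draw a shared set $\mathcal P_\ell$ with $q_\ell=\min\{1,16\Lambda^4x_\ell/W_{r+1}^2\}$. Run a 1-pass in which the listed sniffer tests each $j\in\mathcal U$. If $j$ survives and lies in $\mathcal P_\ell$, the sniffer measures its entries in a new table at levels $\ell(N_r),\dots,\ell$.
3. *Pooling.* Remove from $\mathcal U$ all channels decided by a test in step 1 or 2. Step 1 gives a pooled level-$\ell(N_r)$ estimate for each remaining channel. Rank these in decreasing order. Let $m$ be $M$ minus the number of accepted channels. Put $x=0$ if $N_r=n/c$, and $x=\lfloor x_{\ell(N_r)}\rfloor$ otherwise. Accept ranks at most $m-x$, reject ranks above $m+x$, and update $\mathcal U$ and $m$.
4. *New filter.* If step 2 was run, everyone computes SFC on $\mathcal U$ from its table and sets. Otherwise everyone uses the empty filter, which every channel survives.

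**Output.** Give each decided channel the interval $[Y-\varepsilon_\ell,Y+\varepsilon_\ell]$ around an estimate that decided it. Return the accepted set if it has $M$ channels, all others are rejected, and every accepted interval lies strictly above every rejected interval. Return $\bot$ otherwise, or if a job overruns its time or a step is undefined.

---

**Lemma 3.** *$N_R=n/c$.*

*Proof:* The sequence $N_r$ is nonincreasing, and $N_1=n/c$ if $s=n$. Suppose that $s<n$ and $N_R>n/c$. Then $N_r=W_r/s$ for all $r\le R$.

Write $A_r=A_r(s)$. Let $k\in\{0,\dots,R\}$ be largest such that $W_r=\sqrt{A_{r-1}}$ for all $1\le r\le k$. For these $r$ we have $N_r=A_r$. If $k=R$, then (2) gives $s<\min\{s_R,n\}\le S$, a contradiction.

If $k=0$, then $W_1=z$. If $0<k<R$, then $A_k\ge1$ and the maximality of $k$ give $W_{k+1}=\min\{A_k,z\}$. In both cases $W_{r+1}\le N_r$ implies
$$n/c<N_R\le W_{k+1}/s^{R-k}\le z/s^{R-k}.$$
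This forces $z=n/s$ and $s<c_k$. Since $A_0\ge n/s$, we have $W_{k+1}\le A_k$ in both cases, and (2) gives $s<s_k$. Again $s<S$, a contradiction. ∎

**Theorem 2.** *DFE uses at most $\Lambda^9SD$ slots. On every instance, it returns a wrong set with probability at most $1/100$. If $D(\mu)\le D$, it returns the top set with probability at least $99/100$.*

*Proof:* If all estimates are accurate, only the top set can pass the output check. This proves the second claim. Now let $D(\mu)\le D$. We first analyze a run without time limits, discarding negligible events, and then choose the phase lengths.

*Correctness.* We claim that at the start of round $r$ all decisions are correct, and that each sniffer's survivors must lie in an already determined set of at most $6W_r$ channels. Moreover, each filter is either empty, or good with last level $\ell(W_r)$ and $W_r\ge z$.

In the private pilot, $y>W_1/4$. If $s<n$, then
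$$(M+y)/y^2\le16M/W_1^2+4/W_1\le20s/n.$$
If $s=n$, then $q_\ell=1$. So Lemma 1 gives the claim for $r=1$.

In round $r$, the tests make correct decisions. Put $\ell=\ell(N_r)$. By (3), at least $m-x$ ranked channels have estimates above $\theta+6\varepsilon_\ell$. Every channel accepted by rank therefore has such an estimate and is top. Rejections are symmetric. Afterwards $|\mathcal U|\le2x\le2N_r$, which proves the claim for round $r+1$ when $W_{r+1}=N_r$.

If step 2 was run, every remaining channel survived its look-ahead test, so the entries that SFC needs are available. The new set $\mathcal U$ does not depend on the new table or on the sets $\mathcal P_\ell$. Lemma 1 applies and again gives the claim.

By Lemma 3, no channel is undecided after round $R$. Every accepted interval lies above $\theta$, and every rejected interval lies below it. The output check therefore succeeds.

*Time.* Testing at level $\ell$, or measuring private table entries at that level, is covered by the job $(\mathcal B_{\ell-1},\Lambda h/x_\ell)$. Here $x_\ell\ge z/4$, and $\lceil g/c\rceil/z\le(g+s)/n$. By Lemma 2, the job costs $O(\Lambda^2(g+s)h/n)$ in a $g$-pass.

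The private pilot has at most $\Lambda^2$ such jobs, so it costs $O(\Lambda^8sh/n)$. A nonempty filter implies $g_r=s$, so the tests of one round cost $O(\Lambda^3sh/n)$.

For the further rewards in step 1, take $u=6W_r$. We have $W_r/N_r\le s$, $cN_r\ge n$, $g_rN_r\ge n/s$ and $g_r\le\max\{s,c\}$. Since $h\ge K\ge n$, the cost is
$$O\left(\Big(1+\frac{\Lambda h}{g_rN_r}\Big)\Big(\frac{W_rg_r}n+\Lambda\Big\lceil\frac{g_r}c\Big\rceil\Big)\right)=O(\Lambda^2sh/n).$$

In step 2, at most $12W_rq_\ell+\Lambda$ of a sniffer's possible survivors lie in $\mathcal P_\ell$, by Chernoff's bound. Each needs at most $2\Lambda h/x_\ell$ rewards. Since $W_{r+1}^2\ge N_r\ge W_r/s$ and $x_\ell\ge z/4$, the cost per level is
$$O\left(\frac{\Lambda^5hW_r}{nW_{r+1}^2}+\frac{\Lambda^2h}z\right)=O(\Lambda^5sh/n).$$

We preset the phase lengths to these bounds. As $R\le\Lambda$, their total is $O(\Lambda^8SD)$. For large $\lambda$, this is at most $\Lambda^9SD$, and the negligible events have total probability at most $1/100$. ∎

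Theorem 2 gives the upper bound of Theorem 1. Next we remove the need to know $D$.

**Theorem 3.** *For every $T$, there is an $R$-round policy of capacity $c$ whose error probability on every instance satisfies*
$$e\le10\exp\left(-\frac{T}{4\Lambda^9\,S\,D(\mu)\log_2^2(2nD(\mu)/K)}\right).$$

*Proof:* For $i\ge1$, let $D_i=2^iK/n$, and run $L_i=\lfloor T/(2i^2\Lambda^9SD_i)\rfloor$ independent copies of DFE with input $D_i$. Round $r$ of the policy runs round $r$ of every copy in turn. The total time is at most $T$. Find the least $i$ for which more than half of the copies return the same set, and output that set. If there is no such $i$, output any set.

Since $H\ge K$, the index $i^*=\lceil\log_2(nD(\mu)/K)\rceil$ is at least 1, and $D(\mu)\le D_{i^*}<2D(\mu)$. An error requires a wrong majority at some $i<i^*$, or the absence of a correct majority at $i^*$. By Theorem 2, the event at index $i$ has probability at most $2^{L_i}100^{-L_i/2}=5^{-L_i}$. Since $L_i\ge2L_{i+1}$, we get $e\le2\cdot5^{-L_{i^*}}$, which also holds trivially if $L_{i^*}=0$. The stated bound follows. ∎

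### B. A Matching Lower Bound

**Theorem 4.** *Let $D\ge\Lambda K/n$ and $T\le\Lambda^{-6}SD$. Every $R$-round policy has error probability above $1/3$ on some Bernoulli instance with $D(\mu)\le D$. This holds even if the policy ignores the capacity constraint.*

The hard instance hides one decisive channel in two stages. First, a tree of blocks conceals which block contains the threshold. Then a pyramid of gaps conceals the channel within that block. We need two statistical lemmas.

A *transcript* is a sequence of channels and binary rewards, of bounded length, in which each channel is determined by the preceding entries. Put $\eta=K^{-20}$.

**Lemma 4.** *Let $P,Q$ be the laws of a transcript under two priors on the means. Let $p_t,q_t$ be the conditional probabilities that reward $t$ equals 1, and suppose both lie in $[1/4,3/4]$ whenever they differ. With $P$-probability at least $1-\eta$, the likelihood ratio stays in $[1/1.1,1.1]$ as long as $\sum_t(p_t-q_t)^2\le1/\Lambda$. Consequently, if a function $0\le f\le1$ of the transcript vanishes whenever the full sum exceeds $1/\Lambda$, then*
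$$\mathbb E_Pf\le1.1\,\mathbb E_Qf+\eta.$$

*Proof:* The $t$th increment of the log-likelihood ratio has absolute value at most $4|p_t-q_t|$. Its conditional mean under $P$ lies in $[0,6(p_t-q_t)^2]$. Stop just before the sum of squares would exceed $1/\Lambda$, which is a predictable rule. The total drift is then at most $6/\Lambda$.

By Hoeffding's lemma and the maximal inequality, the centered sum leaves $[-0.09,0.09]$ with probability at most $2\exp(-0.09^2\Lambda/32)\le\eta$. Finally, $0.09+6/\Lambda\le\ln1.1$. ∎

We use Darroch's theorem [12]: *every mode of a sum of independent Bernoulli variables is within distance 1 of its mean.*

**Lemma 5.** *Let $N\ge60$ channels have means $v\pm\rho\in[1/4,3/4]$. Under $P$, a uniformly random set of exactly $a$ of them has the higher mean, and under $Q$ the number is $a'$. Assume $a,a'\in[0.4N,0.6N]$ and $|a-a'|\le W$, where $W\ge1$. The other means are independent of these and have the same law under $P$ and $Q$. Suppose*
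$$40\Lambda u\rho^2\le N,\qquad625\Lambda u\rho^2W^2\le N^2.$$
*If a function $0\le f\le1$ of the transcript vanishes whenever these $N$ channels are sampled more than $u$ times in total, then*
$$\mathbb E_Pf\le1.1\,\mathbb E_Qf+(N+1)\eta.$$

*Proof:* Let $w_j$ be the likelihood ratio, high against low, of the rewards seen so far on channel $j$. Apply Lemma 4 to each channel separately. With probability at least $1-N\eta$, every channel has $w_j\in[1/2,2]$ throughout its first $1/(4\Lambda\rho^2)$ samples. During the first $u$ samples, at most $4\Lambda\rho^2u\le N/10$ channels exceed that count. So at least $0.9N$ weights lie in $[1/2,2]$ at each of these times.

Fix such a time and a channel $j$. Let $e_k$ be the elementary symmetric polynomials in $(w_i)_{i\ne j}$, and put $\xi_a=e_{a-1}/e_a$. Under $P$, the posterior probability that $j$ is high is
$$\pi_a=\frac{\xi_aw_j}{1+\xi_aw_j}.$$

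Consider independent Bernoulli variables with odds $\xi_aw_i$, $i\ne j$. Their sum takes the values $a-1$ and $a$ with equal probability. Its law is log-concave, so both values are modes. Darroch's theorem gives
$$\varphi(\xi_a)\in[a-1,a],\qquad\text{where }\varphi(\xi)=\sum_{i\ne j}\frac{\xi w_i}{1+\xi w_i}.$$

Now $\varphi(1/10)\le N/6+N/10<0.4N-1$ and $\varphi(10)\ge\frac56(0.9N-1)>0.6N$. Hence $\xi_a,\xi_{a'}\in[1/10,10]$. On this interval,
$$\frac{d\varphi}{d\ln\xi}\ge\frac{20}{441}(0.9N-1)\ge\frac N{25}.$$
So $|\ln\xi_a-\ln\xi_{a'}|\le25(W+1)/N$, and $|\pi_a-\pi_{a'}|\le25W/(2N)$.

A sample of channel $j$ thus has $|p_t-q_t|\le25\rho W/N$. A sample outside the $N$ channels has $p_t=q_t$, since the posterior factorizes. The sum of squares over $u$ samples is at most $1/\Lambda$, and Lemma 4 completes the proof. ∎

Until the proof of Theorem 4, assume $S\ge640$, so that $R\le2\log_2K$. For this subsection, redefine $h$ and set
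$$h=\frac{nD}{14R}\ge16K,\qquad\sigma=\lfloor S/32\rfloor,\qquad m_r=\lceil n/c\rceil\,\sigma^{R-r}\quad(1\le r\le R).$$
The budget assumption implies
$$nT\le\sigma h/\Lambda^5.\tag{5}$$

We use a tree of depth $k$. A node at depth $r-1$ has $d_r$ children, and a subtree rooted at depth $r$ holds $Z_r$ channels. Each leaf holds a pyramid with levels $r_0,\dots,R$, and
$$Z_k=2+\sum_{r=r_0}^Rm_r.$$
Let $k^*$ attain the maximum in (1). We choose the parameters as follows.

- **Case I:** $\sigma^2m_1\le2n$. Take $k=r_0=0$ and $m_0=\sigma m_1$.
- **Case II:** $\sigma^2m_1>2n$ and $M\ge nS$. Take $k=r_0=k^*$, all $d_r=\sigma$, $Z_{r-1}=(8\sigma Z_r)^2$ for $2\le r\le k$, and $Z_0=M$.
- **Case III:** $\sigma^2m_1>2n$ and $M<nS$. Take $k=1$, $r_0=0$, $d_1=\lceil\sigma^2m_1/n\rceil$, $m_0=\lceil\sigma m_1/d_1\rceil$ and $Z_0=M$.

If $k^*=0$, then $\sigma^{R+1}\le c$, which gives Case I. So $k^*\ge1$ in the other cases.

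**Lemma 6.** *The sizes $m_{r_0},\dots,m_R$ are nonincreasing, and:*

*(a) $Z_0\le K/2$, and $64d_r^2Z_r\le Z_{r-1}$ for $1\le r\le k$;*

*(b) if $k\ge1$, then $(d_1Z_1)^2\le Mn/\sigma$;*

*(c) if $r_0<R$, then $\sigma m_{r_0}\le2n$.*

*Proof:* Write $A_r=A_r(S)$. Monotonicity is clear except for $m_0$ in Case III, where we check it below. It implies $Z_k\le5m_{r_0}$.

In Case I, (c) is the defining condition, and $Z_0\le10n/\sigma\le K/2$.

In Case II, (2) gives $Z_k\le5m_k\le10A_k$. If $Z_r\le10A_r$ and $r\ge2$, then
$$Z_{r-1}\le6400(\sigma/S)^2A_{r-1}\le10A_{r-1}.$$
Hence $Z_1\le10\sqrt{Mn/S^3}$, which gives (b). It also gives
$$64\sigma^2Z_1\le640(\sigma/S)^2\sqrt{MnS}\le M.$$
The other inequalities in (a) are immediate. If $k<R$, then $\sigma^{R-k+1}\le c$, which gives (c).

In Case III, (2) gives $A_{k^*}\ge(n/c)S^{R-k^*}\ge1$. Therefore $A_{r-1}=S^2A_r^2\ge SA_r$ for $r\le k^*$, and $A_1\ge(n/c)S^{R-1}\ge m_1/2$. Thus
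$$m_1^2\le4Mn/S^3<4n^2/S^2.$$
It follows that $d_1\le\min\{\sigma,2\sigma^2m_1/n\}$ and $m_1\le m_0\le2n/\sigma$. This proves monotonicity and (c), and gives $Z_1\le10n/\sigma$. Finally,
$$64d_1^2Z_1\le2560\,\sigma^3m_1^2/n\le10240\,M(\sigma/S)^3\le M,$$
and $(d_1Z_1)^2\le(M/64)(10n/\sigma)\le Mn/\sigma$. ∎

We now define a prior $\mathbb P$. Each node owns a fixed set of channel indices and has a *center*. The root has center $1/2$. Put $\rho_r=\sqrt{Z_r/h}\le1/4$ and $\delta_r=\sqrt{m_r/h}$. Random choices at different nodes are independent.

- An internal node at depth $r-1$ with center $v$ has children with centers $v-3J\rho_r$, for $J=1,\dots,d_r$. It owns $O_r=Z_{r-1}-d_rZ_r$ *outer* channels, and draws a uniform *pointer* $J\in\{1,\dots,d_r\}$. A uniformly random set of $\lfloor O_r/2\rfloor-(J-1)Z_r$ outer channels has mean $v+\rho_{r-1}$. The other outer channels have mean $v-\rho_{r-1}$.
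- A leaf with center $v$ has one *anchor* of mean $v$, one *special* channel, and $m_r$ channels of mean $v-\delta_r$ for each $r_0\le r\le R$. These roles are assigned uniformly at random. The special channel has an independent uniform *type* in $\{r_0,\dots,R,+\}$. Its mean is $v-\delta_r$ for type $r$, and $v+\delta_R$ for type $+$.

Following the pointers from the root gives the *true path* and the *true leaf*. By Lemma 6(a), a subtree at depth $r$ has all its means within $\rho_r$ of its center. The children of a node at depth $r-1$ occupy disjoint ranges within $\rho_{r-1}/2$ of its center.

Exactly $\sum_r\lfloor O_r/2\rfloor\le M-1$ tree channels lie above the true leaf, whatever the pointers are. We give the $K-Z_0\ge M$ remaining channels fixed means 0 or 1, so that exactly $M-1$ channels lie above the true leaf.

From now on, "anchor" and "special" refer to the true leaf. Let $\mathbb P_r$ and $\mathbb P_+$ denote $\mathbb P$ conditioned on the type of the special channel. Each conditioning event has probability at least $1/(R+2)\ge1/\Lambda$. The $M$th best channel is the anchor under $\mathbb P_R$, and the special channel under $\mathbb P_+$.

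**Lemma 7.** *Every instance drawn from $\mathbb P_R$ or $\mathbb P_+$ has $D(\mu)\le D$.*

*Proof:* The anchor has gap $\Delta=\delta_R$. Every other channel has gap at least its distance from the anchor. So the true leaf contributes at most $(R+3)h$ to $H$.

At the node of depth $r-1$ on the true path, the outer channels are at distance at least $\rho_{r-1}/2$ from the anchor and contribute at most $4h$. A child whose index differs from the pointer by $i\ge1$ is at distance at least $i\rho_r$ and contributes at most $h/i^2$. These children contribute at most $4h$ in total. The channels outside the tree contribute at most $16K\le h$.

Hence $H\le(9R+4)h$. Also $1/(c\Delta^2)=h/(cm_R)\le h/n$, so $D(\mu)\le14Rh/n=D$. ∎

The bounds below hold for each value of the policy's random seed, and hence on average. The *view* of sniffer $i$ in round $r$ lists all observations of earlier rounds, round by round and sniffer by sniffer, followed by its own observations in round $r$. For a fixed seed, a view is a transcript.

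Let $V_r$ count the samples taken in rounds $1,\dots,r$ from the subtree at depth $r$ on the true path. Put $V_0=0$ and $E_r=\{V_r\le h/\Lambda^2\}$.

**Lemma 8.** *For $1\le r\le k$, we have $\mathbb E[V_r\mathbf 1_{E_{r-1}}]\le3nT/d_r$.*

*Proof:* Condition on the true path down to depth $r-1$. Let $\mathbb E^J$ denote expectation when the node reached has pointer $J$. Fix a sniffer. Let $Tf_J$ be its number of samples from the subtree of child $J$ in rounds $1,\dots,r$, multiplied by $\mathbf 1_{E_{r-1}}$. Each $f_J$ is a function of its view in round $r$, and $\sum_Jf_J\le1$.

We apply Lemma 5 to the outer channels of this node, with $N=O_r$, $W=d_rZ_r$ and $\rho^2=Z_{r-1}/h$. Lemma 6(a) gives $N\ge\frac{63}{64}Z_{r-1}\ge63$ and $W\le N/63$. It therefore suffices to check
$$u\le2h/\Lambda^2,\qquad700\Lambda uW^2\le hZ_{r-1}.$$

For $r=1$, the view has at most $u=T$ samples, and these inequalities follow from (5), $\sigma\le n$ and Lemma 6(b). For $r\ge2$, on $E_{r-1}$ the view has at most $u=h/\Lambda^2+T\le2h/\Lambda^2$ outer samples, and $W^2\le Z_{r-1}$.

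Thus $\mathbb E^Jf_J\le1.1\,\mathbb E^1f_J+(K+1)\eta$. The average over $J$ is at most $1.1/d_r+(K+1)\eta\le3/d_r$. Multiply by $T$ and sum over the sniffers. ∎

*Proof of Theorem 4:* Suppose the error probability is at most $1/3$ on all Bernoulli instances with $D(\mu)\le D$.

*Step 0: the case $S<640$.* Here $T\le D/\Lambda^3$. Put $\delta^2=2K/(nD)\le2/\Lambda$. Take $M-1$ channels of mean 1, one of mean $1/2$, and $K-M$ of mean $1/2-\delta$. Some low channel is sampled at most $2nT/K\le4/(\Lambda^3\delta^2)$ times in expectation. Raising its mean to $1/2+\delta$ changes the top set. Both instances have hardness at most $2K/(n\delta^2)=D$.

Consider the event that this channel is sampled at most $1/(\Lambda^2\delta^2)$ times and the output is the original top set. Its probability is at least $2/3-4/\Lambda$ on the first instance and at most $1/3$ on the second. This contradicts Lemma 4.

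Now let $S\ge640$. Let $X_r$ count the samples of the special channel in rounds $1,\dots,r$, and put
$$F_r=\{X_r\le1/(\Lambda^2\delta_r^2)\}.$$
We use two facts.

- Under $\mathbb P_r$, given the pointers, the means and all observations, the special channel is uniform among at least $m_r$ channels of the true leaf.
- Given all random choices of the prior other than the special channel's type, two types give fixed instances that differ in only that channel. We apply Lemma 4 under this conditioning and then average.

*Step 1: $\mathbb P_R(F_{r_0})\ge0.9$.* This is trivial if $r_0=0$. In Case II, Lemma 8 and (5) give $\mathbb E[V_r\mathbf 1_{E_{r-1}}]\le3h/\Lambda^5$. By Markov's inequality, $\mathbb P(E_{r-1}\setminus E_r)\le3/\Lambda^3$. Summing over $r$ and conditioning on the type gives $\mathbb P_k(E_{k-1})\ge1-3/\Lambda$. By the first fact,
$$\mathbb E_k[X_k\mathbf 1_{E_{k-1}}]\le\frac\Lambda{m_k}\cdot\frac{3h}{\Lambda^5}=\frac3{\Lambda^4\delta_k^2}.$$
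Hence $\mathbb P_k(F_k)\ge1-4/\Lambda$. Lemma 4, applied to the pooled transcript of the first $k$ rounds, gives $\mathbb P_k(F_k)\le1.1\,\mathbb P_R(F_k)+\eta$. This proves the claim.

*Step 2: descending the pyramid.* Let $r_0\le r<R$. We first show that
$$\mathbb E_rX_{r+1}\le\frac{3\Lambda nT}{\sigma m_{r+1}}.\tag{6}$$
If $m_r=\sigma m_{r+1}$, this follows from $\mathbb E_rX_{r+1}\le nT/m_r$. The only other possibility is $r=0$ in Case III. There Lemma 8 gives $\mathbb E_0X_1\le3\Lambda nT/(d_1m_0)$, and $d_1m_0\ge\sigma m_1$.

On $F_r$, one sniffer's view in round $r+1$ contains at most $1/(\Lambda^2\delta_r^2)+T$ samples of the special channel. Its means under types $R$ and $r$ differ by at most $\delta_r$. By (5) and Lemma 6(c), the sum of squares in Lemma 4 is at most
$$\Lambda^{-2}+Tm_r/h\le\Lambda^{-2}+2\Lambda^{-5}\le1/\Lambda.$$

Apply Lemma 4 to this sniffer's own number of special samples in rounds $1,\dots,r+1$, multiplied by $\mathbf 1_{F_r}/T$. Sum over the sniffers. Using (5), (6) and $\sigma m_{r+1}\le K^2$, we get
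$$\mathbb E_R[X_{r+1}\mathbf 1_{F_r}]\le1.1\,\mathbb E_rX_{r+1}+nT\eta\le\frac4{\Lambda^4\delta_{r+1}^2}.$$
Thus $\mathbb P_R(F_r\setminus F_{r+1})\le4/\Lambda^2$. Together with Step 1, this gives $\mathbb P_R(F_R)\ge0.9-4/\Lambda$.

*Step 3: the final decision.* Let $G$ be the event that $F_R$ holds and the output contains the anchor. Lemma 7 and the assumed error bound give
$$\mathbb P_R(G)\ge0.9-4/\Lambda-1/3>1/2,\qquad\mathbb P_+(G)\le1/3.$$
The special means under types $R$ and $+$ differ by $2\delta_R$. On $F_R$, the sum of squares for the full transcript is therefore at most $4/\Lambda^2$. Lemma 4 gives $\mathbb P_R(G)\le1.1/3+\eta<1/2$, a contradiction. ∎

Theorems 2 and 4 prove Theorem 1.

The model of [2], [5] also allows a silent sampling round after the last communication step, after which every agent must output the answer. Theorem 4 covers this model too. Step 0 does not use rounds. In Step 3, fix one agent. Under $\mathbb P_R$, it takes at most $T/m_R\le1/(\Lambda^5\delta_R^2)$ extra special samples in expectation. With probability at least $1-\Lambda^{-3}$ it takes at most $1/(\Lambda^2\delta_R^2)$ of them. Step 3 then applies to its view, with sum of squares at most $8/\Lambda^2$.

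## VI. Numerical Results

This section evaluates (1), and no simulations are involved. Let $M=n^\gamma$ with $\gamma$ and $R$ fixed, and let $K$ be polynomial in $n$. For active sniffers,
$$\log_nS=\max\left\{0,\ \min\left\{1,\frac{\gamma+1-2^R}{2^{R+1}-1}\right\}\right\}.$$
For passive sniffers,
$$\log_nS=\max_{0\le k\le R}\min\left\{\frac{\gamma+1}{(R-k+2)2^k-1},\ \frac1{R-k+1}\right\}.$$

**TABLE I. The exponent $\log_nS$**

| Sniffers | $R$ | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ | $\gamma=7$ |
|---|---|---|---|---|---|---|
| Active | 1 | 0 | 0 | 1/3 | 2/3 | 1 |
| Active | 2 | 0 | 0 | 0 | 0 | 4/7 |
| Active | 3 | 0 | 0 | 0 | 0 | 0 |
| Passive | 1 | 1/2 | 2/3 | 1 | 1 | 1 |
| Passive | 2 | 1/3 | 2/5 | 1/2 | 4/7 | 1 |
| Passive | 3 | 1/4 | 2/7 | 1/3 | 4/11 | 8/15 |

For $\gamma>0$, active sniffers need exactly $\lceil\log_2(1+\gamma)\rceil$ rounds to match a central controller up to logarithms. Their smaller exponents do not make them faster than passive sniffers, because their controller already needs time $\Delta^{-2}$.

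For passive sniffers, $D(\mu)\le2H/n$, so the optimal speedup is $n/S$ up to logarithms. As $\gamma$ grows, the exponent of $S$ passes through plateaus at $\frac1{R+1},\frac1R,\dots,\frac12,1$, joined by linear ramps. It reaches 1 at $\gamma=2^{R+1}-2$.

## VII. Conclusion

We determined the time needed to select the best $M$ channels with $n\le K$ sniffers, $R$ rounds and channel capacity $c$. Up to factors polylogarithmic in $K$, it is $S\cdot(H/n+1/(c\Delta^2))$ in the worst case over instances of that hardness. The lower bound allows collisions while the algorithm never causes one. On these instance classes, avoiding collisions therefore costs at most logarithmic factors.

Theorem 4 also shows that the factor $S$ in Theorem 3 is optimal up to logarithms, among error bounds that hold for every budget and have a prefactor polynomial in $K$. We have not optimized the logarithmic factors, and we have not determined the limiting error exponent on a fixed instance as $T\to\infty$.

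## References

[1] Y. Xue, P. Zhou, T. Jiang, S. Mao, and X. Huang, "Distributed learning for multi-channel selection in wireless network monitoring," in *Proc. IEEE SECON*, 2016.

[2] N. Karpov, Q. Zhang, and Y. Zhou, "Collaborative top distribution identifications with limited interaction," in *Proc. IEEE FOCS*, 2020. arXiv:2004.09454.

[3] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," in *Proc. ICML*, 2013, pp. 258–265.

[4] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh, "Distributed exploration in multi-armed bandits," in *Proc. NIPS*, 2013, pp. 854–862.

[5] C. Tao, Q. Zhang, and Y. Zhou, "Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits," in *Proc. IEEE FOCS*, 2019. arXiv:1904.03293.

[6] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," arXiv:1904.09228.

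[7] R. W. Floyd and R. L. Rivest, "Expected time bounds for selection," *Communications of the ACM*, vol. 18, no. 3, pp. 165–172, 1975.

[8] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, no. 3, pp. 607–617, 2008.

[9] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[10] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," in *Proc. COLT*, 2021.

[11] L. Xu, J. Nguyen, and W. Chang, "The price of decentralization in top-$K$ arm identification," arXiv:2608.22120, 2026.

[12] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Annals of Mathematical Statistics*, vol. 35, no. 3, pp. 1317–1321, 1964.
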